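\documentclass[reqno]{amsart}
\usepackage{geometry,amssymb,amsthm,mathtools,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Cpq}{\mathcal{C}_{p,q}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Sharp Lipschitz Bounds for Phase Retrieval from Locally Supported Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to universal constants, the worst case noise amplification in phase retrieval from local measurements. The signal $\x\in\CC^d$ satisfies $p\le|\x(n)|\le q$, and it is measured with $K$ masks of length $\delta\le d/5$, bounded entrywise by one and shifted in steps of $a<\delta$. When $K\ge C(a+\log\delta)$, the smallest Lipschitz constant of a reconstruction map, over all choices of masks, has order
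\[
\frac qp\,\frac d\delta\sqrt{\frac{a}{K(\delta-a)}}\quad\text{for magnitudes,}\qquad
\frac{q^2}{p^2}\Big(\frac d\delta\Big)^{3/2}\sqrt{\frac{a}{K(\delta-a)}}\quad\text{for intensities.}
\]
The lower bounds hold for every $K$. They exceed those of Iwen, Merhi and Perlmutter by factors of order at least $\sqrt d$ and $(q/p)\sqrt{d\delta}$. One family of masks attains both bounds for all $d$, $p$ and $q$, and any family with this property must have at least a constant multiple of $a+\log\delta$ members. The results cover every overlap between adjacent windows, from one entry to $\delta-1$ entries.
\end{abstract}

\maketitle

\section{Introduction and Statement of Results}

We study the stability of recovering a vector $\x\in\CC^d$ from the moduli of linear measurements, each of which involves only a short run of consecutive entries. Such data are a model for ptychography, where a small probe is scanned across a large specimen \cite{Rod}. They are unchanged when $\x$ is multiplied by a unimodular scalar, so we identify vectors that differ in this way and write $\CC^d/\!\sim$ for the quotient. As in \cite{BZ,IMP}, errors are measured in the metrics
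\[
D_2(\x,\y):=\min_{|\zeta|=1}\|\y-\zeta\x\|_2
\qquad\text{and}\qquad
d_1(\x,\y):=\|\x\x^*-\y\y^*\|_1,
\]
where the last norm is the sum of the singular values.

Entries of $\x$ are indexed modulo $d$, and $[n]:=\{1,\dots,n\}$. Throughout the paper,
\begin{equation}\label{standing}
d=aL,\qquad 1\le a<\delta\le d/4,\qquad 0<p\le q,
\end{equation}
with $a,L,\delta$ integers. Given masks $\m_1,\dots,\m_K\in\CC^\delta$, the magnitude and intensity measurements are
\[
Z_{k,\ell}(\x):=\Big|\sum_{n=1}^{\delta}\overline{\m_k(n)}\,\x(n+\ell a)\Big|,
\qquad Y_{k,\ell}(\x):=Z_{k,\ell}(\x)^2,
\qquad k\in[K],\ \ell\in\ZZ_L.
\]
The measurements at position $\ell$ depend only on the window $W_\ell:=\ell a+[\delta]$, and adjacent windows share $\delta-a$ entries. We put $\|\m\|_\infty:=\max_k\|\m_k\|_\infty$ and give $\RR^{K\times L}$ the Euclidean norm.

Two long runs of zeros make a signal unrecoverable. We therefore work on the class used in \cite{IMP},
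\[
\Cpq:=\{\x\in\CC^d/\!\sim\ :\ p\le|\x(n)|\le q\text{ for all }n\}.
\]
By \emph{reconstruction maps} we mean maps $A$ and $B$ with $A(Y(\x))=\x$ and $B(Z(\x))=\x$ on $\Cpq$. The Lipschitz constant of $A$ with respect to $d_1$ is denoted by $C_A$, and that of $B$ with respect to $D_2$ by $C_B$. Our aim is to find how small these constants can be, as functions of all of $d,\delta,a,K,p$ and $q$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

\subsection{Related Work and Implications}

Iwen, Merhi and Perlmutter \cite[Theorems 1 and 2]{IMP} proved that every family of masks satisfies
\begin{equation}\label{old}
C_B\ge c\,\frac{q\sqrt{da}}{p\sqrt K\,\|\m\|_\infty\delta^{3/2}}
\qquad\text{and}\qquad
C_A\ge c\,\frac{qd\sqrt a}{p\sqrt K\,\|\m\|_\infty^2\delta^{5/2}}.
\end{equation}
Their test signals have two large pieces, separated by short runs of small entries, and differ in the sign of one piece. They raised the problem of matching these bounds from above.

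The closest later work known to us is by Cheng, Daubechies, Dym and Lu \cite[Section 3.1]{CDDL}. They take $\delta=2a$, fix a family of masks that does phase retrieval on one window, and fix upper and lower bounds for the local averages of $|\x|^2$. They prove that the stability constant for magnitudes then has order $L$ for complex signals and $\sqrt L$ for real ones. This settles the exponent of $d$ for $Z$ at half overlap when the other parameters are held fixed. Their upper bound contains the stability constant of the local frame.

Reconstruction algorithms with error bounds are given in \cite{IVW,IPSV,PS}. These algorithms solve a linear system for the entries of $\x\x^*$ near the diagonal, which takes on the order of $d\delta$ measurements. Estimates in terms of the connectivity of an individual signal can be found in \cite{AW,FG,GR}.

Knowing the joint dependence on the parameters allows different experimental designs to be compared. For example, suppose that $\|\m\|_\infty\le1$ and $\log\delta\le a\le\delta/2$, and that the total number $KL$ of measurements is a large constant multiple of $d$. The results below show that the best values of $C_B$ and $C_A$ then have orders $(q/p)\,d/\delta^{3/2}$ and $(q/p)^2d^{3/2}/\delta^2$. They also show that, for fixed $KL$, raising the overlap above one half gains at most a constant factor, whereas a small overlap costs a factor of $\sqrt{\delta/(\delta-a)}$. By the reductions in \cite[Section 1.1]{IMP}, our lower bounds apply to spectrograms with short windows and to Fourier measurements with bandlimited masks.

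\subsection{Main Results}

Define
\[
\Lambda_Z:=\frac qp\,\frac d\delta\sqrt{\frac a{K(\delta-a)}}
\qquad\text{and}\qquad
\Lambda_Y:=\frac qp\sqrt{\frac d\delta}\;\Lambda_Z .
\]
The first two theorems are lower bounds for arbitrary masks.

\begin{thm}\label{thmZ}
Assume \eqref{standing}. For every family of masks, every reconstruction map $B$ satisfies
\[
C_B\ge c\,\frac{\Lambda_Z}{\|\m\|_\infty}
=c\,\frac{qd\sqrt a}{p\sqrt K\,\|\m\|_\infty\,\delta\sqrt{\delta-a}}.
\]
\end{thm}

\begin{thm}\label{thmY}
Assume \eqref{standing} and $d\ge5\delta$. For every family of masks, every reconstruction map $A$ satisfies
\[
C_A\ge c\,\frac{\Lambda_Y}{\|\m\|_\infty^2}
=c\,\frac{q^2d^{3/2}\sqrt a}{p^2\sqrt K\,\|\m\|_\infty^2\,\delta^{3/2}\sqrt{\delta-a}}.
\]
For $4\delta\le d<5\delta$, the same bound holds with $q/p$ in place of $q^2/p^2$.
\end{thm}

The two displayed bounds improve \eqref{old} by the factors $\sqrt{d\delta/(\delta-a)}$ and $(q/p)\,\delta\sqrt{d/(\delta-a)}$. The next theorem shows that they have the right order.

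\begin{thm}\label{thmU}
Let $1\le a<\delta$ and $K\ge C(a+\log\delta)$. There are masks $\m_1,\dots,\m_K\in\CC^\delta$ with $\|\m\|_\infty\le1$ and the following property. For all $d,p,q$ satisfying \eqref{standing}, there are reconstruction maps $A$ and $B$, defined on all of $\RR^{K\times L}$, with
\[
C_B\le C\Lambda_Z\qquad\text{and}\qquad C_A\le C\Lambda_Y .
\]
\end{thm}

The number of masks in Theorem \ref{thmU} is also of the right order.

\begin{thm}\label{thmK}
Assume \eqref{standing} and $\|\m\|_\infty\le1$. If reconstruction maps exist, then $K\ge a$, and
\begin{equation}\label{few}
C_B\ge c\,d^{1/K}\sqrt{\frac a{K\delta}},\qquad
C_A\ge c\,d^{1/K}\sqrt{\frac d\delta}\sqrt{\frac a{K\delta}} .
\end{equation}
In particular, suppose that $p=q$, that $d\le6\delta$, and that $C_B\le C_1\Lambda_Z$ or $C_A\le C_1\Lambda_Y$. Then $K\ge c_1(a+\log\delta)$, where $c_1>0$ depends only on $C_1$.
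\end{thm}

The test signals for Theorems \ref{thmZ} and \ref{thmY} keep the two large pieces of \cite{IMP}. We replace the jump in sign by a slow rotation of the phase, which is the effect behind the linear growth found in \cite{CDDL}. The rotation is confined to the small entries and aligned with the scanning grid. Random signs then produce cancellation in every measurement.

For Theorem \ref{thmU} we use polarization along the edges of an expander, an idea of Alexeev, Bandeira, Fickus and Mixon \cite{ABFM} that was adapted to masks in \cite{BCM}. The main difficulty is that $K$ may be far smaller than $\delta$, so that the measurements at one position do not determine the signal on that window. We must combine many positions, and the signal may be much larger near the edges of their windows than on the part they share. Lemma \ref{smallball} deals with this without any loss in $q/p$.

\section{The Proofs of Theorem \ref{thmZ} and Theorem \ref{thmY}}

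We will use the comparison
\begin{equation}\label{metrics}
\max(\|\x\|_2,\|\y\|_2)\,D_2(\x,\y)\le d_1(\x,\y)\le(\|\x\|_2+\|\y\|_2)\,D_2(\x,\y).
\end{equation}
To check it, rotate $\y$ so that $\langle\x,\y\rangle\ge0$. The matrix $M=\x\x^*-\y\y^*$ has at most one positive and one negative eigenvalue. Hence
$d_1(\x,\y)^2=2\operatorname{tr}(M^2)-(\operatorname{tr}M)^2=\|\x-\y\|_2^2\|\x+\y\|_2^2$,
which gives \eqref{metrics}.

The next lemma supplies the modulus and the phase of the test signals. We call the sets $ja+[a]$, $j\in\ZZ_L$, \emph{cells}.

\begin{lem}\label{profile}
There are functions $\rho:\ZZ_d\to\{p,q\}$ and $u:\ZZ_d\to[0,\pi]$, and real numbers $\theta_\ell$, with the following properties.
\begin{enumerate}
\item[(i)] The sets $\{\rho=q,\ u=0\}$ and $\{\rho=q,\ u=\pi\}$ each have at least $d/40$ elements.
\item[(ii)] The function $u$ is constant on cells and changes by at most $40\pi/L$ between adjacent cells.
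\item[(iii)] On $W_\ell$ we have $|u-\theta_\ell|\le40\pi\delta/d$. Moreover, $u=\theta_\ell$ on some cell contained in $W_\ell$, and at every point of $W_\ell$ where $\rho=q$.
\item[(iv)] If $d\ge5\delta$, then $\theta_\ell=u(\ell a+1)$, and $u$ is constant on every window that meets $\{\rho=q\}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $s=\lceil\delta/a\rceil-1$, so that $1\le s<\delta/a$. The window $W_\ell$ contains the cells $\ell,\dots,\ell+s-1$ and lies in the union of the cells $\ell,\dots,\ell+s$.

For an integer $b\ge1$, we place the following runs of cells around the circle, in order: a plateau on which $u=0$; then $b-1$ cells with values $\pi/b,\dots,(b-1)\pi/b$; then a plateau on which $u=\pi$; then $b-1$ cells with the same intermediate values in reverse order. On any remaining cells $u=0$. We set $\rho=q$ on $b$ cells of each plateau and $\rho=p$ elsewhere.

If $d\ge5\delta$, then $L>5s$. Take $b=\lfloor(L-4s+2)/4\rfloor$, so that $b\ge1$ and $b\ge L/40$. Give each plateau $b+2s$ cells, with $\rho=q$ on the middle $b$. This uses $4b+4s-2\le L$ cells. A window that meets $\{\rho=q\}$ lies inside a plateau. We take $\theta_\ell=u(\ell a+1)$.

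If $d<5\delta$, take $b=\lfloor L/4\rfloor\ge\max(s,L/8)$. Give each plateau $b+1$ cells, with $\rho=q$ on the last $b$. This uses $4b\le L$ cells. The two parts of $\{\rho=q\}$ have at least $b$ cells between them, so no window meets both. If $W_\ell$ meets one of them in cell $j$, then it contains all of cell $j$ or all of cell $j-1$, and both lie in the same plateau. In that case let $\theta_\ell$ be the value of $u$ on the plateau. Otherwise let $\theta_\ell=u(\ell a+1)$.

In both cases the oscillation of $u$ on a window is at most $\pi s/b\le40\pi\delta/d$, and all the assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmZ}]
Let $\epsilon(n)$, $n\in\ZZ_d$, be independent uniform signs, and put
\[
\x(n)=\epsilon(n)\rho(n),\qquad \y(n)=e^{iu(n)}\x(n).
\]
Both vectors belong to $\Cpq$. Since $|1-\zeta|^2+|1+\zeta|^2=4$ when $|\zeta|=1$, property (i) and \eqref{metrics} give
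\begin{equation}\label{far}
D_2(\x,\y)\ge cq\sqrt d,\qquad d_1(\x,\y)\ge cq^2d
\end{equation}
for every choice of signs. Define
\begin{equation}\label{UV}
\begin{split}
U_{k,\ell}&=\sum_{n=1}^\delta\overline{\m_k(n)}\,\x(n+\ell a),\\
V_{k,\ell}&=\sum_{n=1}^\delta\overline{\m_k(n)}\,\x(n+\ell a)\big(e^{i(u(n+\ell a)-\theta_\ell)}-1\big).
\end{split}
\end{equation}
Then $Z_{k,\ell}(\x)=|U_{k,\ell}|$ and $Z_{k,\ell}(\y)=|U_{k,\ell}+V_{k,\ell}|$. By (iii), the sum $V_{k,\ell}$ has at most $\delta-a$ nonzero terms, each of modulus at most $C\|\m\|_\infty p\delta/d$. Independence of the signs gives
\begin{equation}\label{Vbound}
\EE|Z_{k,\ell}(\x)-Z_{k,\ell}(\y)|^2\le\EE|V_{k,\ell}|^2
\le C\|\m\|_\infty^2\,p^2(\delta-a)\frac{\delta^2}{d^2}.
\end{equation}
Summing over $k$ and $\ell$, we find a choice of signs for which
\[
C_B\ge\frac{D_2(\x,\y)}{\|Z(\x)-Z(\y)\|_2}
\ge\frac{cq\sqrt d}{\|\m\|_\infty\,p\,(\delta/d)\sqrt{KL(\delta-a)}}
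=c\,\frac{\Lambda_Z}{\|\m\|_\infty}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmY}]
We use the same random pair. A linear combination $S$ of independent signs, with complex coefficients, satisfies $\EE|S|^4\le3(\EE|S|^2)^2$. We also have $\EE|V_{k,\ell}|^2\le4\EE|U_{k,\ell}|^2$ and
\[
|Y_{k,\ell}(\x)-Y_{k,\ell}(\y)|\le|V_{k,\ell}|\,(2|U_{k,\ell}|+|V_{k,\ell}|).
\]
The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{Ybound}
\EE|Y_{k,\ell}(\x)-Y_{k,\ell}(\y)|^2\le C\,\EE|U_{k,\ell}|^2\;\EE|V_{k,\ell}|^2 .
\end{equation}
Suppose that $d\ge5\delta$. By (iv), either $V_{k,\ell}=0$ or $\rho=p$ throughout $W_\ell$. In the second case $\EE|U_{k,\ell}|^2\le\|\m\|_\infty^2p^2\delta$. Together with \eqref{Vbound}, this yields
\[
\EE\|Y(\x)-Y(\y)\|_2^2\le CKL\,\|\m\|_\infty^4\,p^4(\delta-a)\frac{\delta^3}{d^2}.
\]
Choose signs for which the squared norm is at most its mean, and apply \eqref{far}. This gives $C_A\ge c\Lambda_Y/\|\m\|_\infty^2$. If $d<5\delta$, we use $\EE|U_{k,\ell}|^2\le\|\m\|_\infty^2q^2\delta$ instead, which loses one factor of $q/p$.
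\end{proof}

\begin{remark}
Replace $u$ and $\theta_\ell$ by $tu$ and $t\theta_\ell$, where $0<t\le1$. The bounds on the distances between the signals and between their measurements are then all multiplied by $t$, up to constants. There are finitely many sign patterns, so one of them works along a sequence $t\to0$. Each theorem thus also bounds the local Lipschitz constant at some signal in $\Cpq$.
\end{remark}

\section{The Proofs of Theorem \ref{thmU} and Theorem \ref{thmK}}

We first construct filters whose output has many large coordinates for every input. We then combine the filters in pairs to obtain the masks.

\subsection{A Bank of Random Filters}

Standard Gaussian variables are complex, with $\EE|g|^2=1$. Let $\nu$ be the standard Gaussian measure on $\CC^R$. We use three known facts.
\begin{enumerate}
\item[(F1)] If $F$ is an $R^{-1/2}$-Lipschitz real function of a standard Gaussian vector of any dimension, then $\mathbb P(F<\EE F-t)\le e^{-ct^2R}$ for $t>0$. See \cite[Chapter 5]{Ver}.
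\item[(F2)] Talagrand's inequality \cite{Tal}: every probability measure $\mu$ on $\CC^R$ has a coupling $(\xi,g)$ with $\nu$ such that $\EE\|\xi-g\|_2^2\le\mathrm{KL}(\mu\,\|\,\nu)$. Here $\mathrm{KL}$ is relative entropy.
\item[(F3)] Let $\Xi$ be an $R\times w$ matrix with independent centered entries. Suppose that their subgaussian norms are bounded by a universal constant and their variances by $\sigma^2\le1$. Then $\mathbb P(\|\Xi\|>3\sigma\sqrt R)\le25^we^{-c\sigma^4R}$. This follows from Bernstein's inequality for $\|\Xi v\|_2^2$, with $v$ in a $\frac12$-net of the sphere \cite[Chapters 2 and 4]{Ver}.
\end{enumerate}

For $z\in\CC^R$, put $\phi(z)=\sum_k\min(|z_k|,1)$. Then
\[
|\phi(z)-\phi(z')|\le\|z-z'\|_1,\qquad
\int\phi\,d\nu=\gamma R,\qquad \gamma:=\int_0^1e^{-t^2}dt>0.7 .
\]
The following auxiliary estimate is of the type proved by Cherapanamjeri and Nelson \cite{CN} for randomized Hadamard transforms, in the scalar case and with a fifth power of the logarithm. As they do, we order coordinates by size. We then apply Marton's sequential coupling method \cite{Mar}.

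\begin{lem}\label{gauss}
For each $0<\eta<1$ there are $C_\eta,c_\eta>0$ with the following property. Let $w,m\ge1$, $R\ge C_\eta(w+\log m)$ and $J\subset\ZZ_m$. Let $\Gamma_\omega$, $\omega\in\ZZ_m$, be independent standard Gaussian $R\times w$ matrices. With probability at least $1-e^{-c_\eta R}$,
\[
\sum_{t\in J}\phi\Big(\sum_{\omega}e^{-2\pi i\omega t/m}\,\Gamma_\omega h_\omega\Big)\ge\gamma R|J|-\eta Rm
\]
for all $h=(h_\omega)\in(\CC^w)^m$ with $\sum_\omega\|h_\omega\|_2^2=1$.
\end{lem}

\begin{proof}
For $z=(z_\omega)\in(\CC^R)^m$, let
\[
\Psi(z)=\frac1{Rm}\sum_{t\in J}\phi\Big(\sum_\omega e^{-2\pi i\omega t/m}z_\omega\Big).
\]
By Cauchy--Schwarz and Parseval, $\Psi$ is $R^{-1/2}$-Lipschitz. Write $F(h)=\Psi((\Gamma_\omega h_\omega)_\omega)$ and $\eps=\eta/20$.

\emph{Step 1: discretization.} A \emph{profile} is a unit vector $\lambda$ with $\lambda_0\ge\dots\ge\lambda_{m-1}\ge0$. Following Birg\'e \cite{Bir}, divide the indices into the blocks $\{0\}$ and $\{i:(1+\eps^2)^j\le i<(1+\eps^2)^{j+1}\}$, $j\ge0$. The number of nonempty blocks is $D\le2+\log m/\log(1+\eps^2)$.

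Let $\lambda'$ be equal on each block to the minimum of $\lambda$ there. View both vectors as step functions, with $\lambda(t)=\lambda_{\lfloor t\rfloor}$ on $[0,m)$ and $\lambda(t)=0$ afterwards. Then $\lambda((1+\eps^2)t)\le\lambda'(t)\le\lambda(t)$, so
\[
\|\lambda-\lambda'\|_2^2\le1-\|\lambda'\|_2^2\le1-(1+\eps^2)^{-1}\le\eps^2 .
\]
The vectors $\lambda'$ lie in a $D$-dimensional unit ball. Hence the set of profiles contains a $4\eps$-net $\mathcal P$ with $|\mathcal P|\le(3/\eps)^D$.

Let $\mathcal N$ be an $\eps$-net of the unit sphere of $\CC^w$, with $|\mathcal N|\le(3/\eps)^{2w}$. Every unit vector $h$ is within $5\eps$ of one of the form
\begin{equation}\label{discrete}
h_{\omega_i}=\lambda_iv_i\qquad(0\le i<m),
\end{equation}
where $\lambda\in\mathcal P$, $v_i\in\mathcal N$, and $(\omega_i)$ is an ordering of $\ZZ_m$. For fixed $\lambda$, let $F_\lambda$ be the minimum of $F$ over the vectors \eqref{discrete}.

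\emph{Step 2: the mean of $F_\lambda$.} Put $Q=m|\mathcal N|$. We claim that
\begin{equation}\label{mean}
\EE F_\lambda\ge\gamma|J|/m-\sqrt{(\log Q)/R}.
\end{equation}
Let $\alpha_i=(\omega_i,v_i)$ be the random labels of the minimizer, with ties broken by a fixed rule, and let $\xi_i=\Gamma_{\omega_i}v_i$.

For deterministic labels with distinct frequencies, the corresponding vectors $\Gamma_\omega v$ are independent with law $\nu$. Thus, for every label sequence $\beta$ of length $j$ and every Borel set $E$,
\[
\mathbb P(\alpha_{<j}=\beta,\ \xi_{<j}\in E)\le\nu^{\otimes j}(E).
\]
So $(\alpha_i,\xi_i)_{i<j}$ has density at most $Q^j$ with respect to $(\mathrm{uniform}\otimes\nu)^{\otimes j}$, and its relative entropy is at most $j\log Q$. Let $\kappa_i$ be the expected relative entropy, with respect to $\nu$, of the conditional law of $\xi_i$ given $(\alpha_{\le i},\xi_{<i})$. Apply the chain rule and discard the nonnegative terms that belong to the labels. This gives $\sum_{i<j}\kappa_i\le j\log Q$ for every $j$. Since $\lambda_i^2$ is nonincreasing, summation by parts yields
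\begin{equation}\label{abel}
\sum_i\lambda_i^2\kappa_i\le\log Q .
\end{equation}

Now apply (F2) conditionally on $(\alpha_{\le i},\xi_{<i})$. We obtain a vector $g_i$ whose conditional law is $\nu$ and which satisfies $\EE\|\xi_i-g_i\|_2^2\le\kappa_i$. We realize $g_i$ as a function of $(\alpha_{\le i},\xi_{\le i})$ and an auxiliary uniform variable. The auxiliary variables are taken independent of each other and of the matrices. Conditioning also on the earlier auxiliary variables does not change the conditional law of $g_i$. Hence $g_i$ is independent of $(\alpha_{\le i},g_{<i})$.

By rotation invariance, for each fixed $t$ the vectors $e^{-2\pi i\omega_jt/m}g_j$, $0\le j<m$, are therefore independent with law $\nu$. Their sum with the deterministic weights $\lambda_j$ also has law $\nu$. If $z_{\omega_j}:=\lambda_jg_j$, it follows that $\EE\Psi(z)=\gamma|J|/m$. On the other hand,
\[
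\EE|F_\lambda-\Psi(z)|\le R^{-1/2}\Big(\sum_i\lambda_i^2\,\EE\|\xi_i-g_i\|_2^2\Big)^{1/2}.
\]
With \eqref{abel}, this proves \eqref{mean}.

\emph{Step 3: concentration.} Take $C_\eta$ so large that $\log Q\le\eps^2R$. Each $F_\lambda$ is an $R^{-1/2}$-Lipschitz function of the matrices. By (F1) and (F3), outside an event of probability $|\mathcal P|e^{-c\eps^2R}+m25^we^{-cR}$ we have
\[
\min_{\lambda\in\mathcal P}F_\lambda\ge\gamma|J|/m-2\eps
\qquad\text{and}\qquad
\max_\omega\|\Gamma_\omega\|\le3\sqrt R .
\]
Then $F$ is $3$-Lipschitz in $h$, so $F(h)\ge\gamma|J|/m-17\eps$ for all unit $h$. For large $C_\eta$, the exceptional probability is at most $e^{-c_\eta R}$.
\end{proof}

Lemma \ref{gauss} concerns circular convolution. We next pass to bounded filters of finite length. Intervals below are intervals of integers, and $\|H\|_P$ is the Euclidean norm of the restriction of $H$ to $P$.

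\begin{lem}\label{smallball}
Let $w,N\ge1$, $n=2N-1$ and $R\ge C(w+\log N)$. There are $R\times w$ matrices $G(0),\dots,G(n-1)$, with entries bounded by a universal constant, such that the operator
\[
TH(t):=\sum_{s=0}^{n-1}G(s)H(t+s)
\]
has the following property. For every $H:\ZZ\to\CC^w$, at least $RN/4$ pairs $(t,k)\in[0,N)\times[R]$ satisfy
\[
|TH(t)_k|\ge\tfrac1{20}\|H\|_{[N-1,n)} .
\]
\end{lem}

\begin{proof}
\emph{Step 1: choice of the matrices.} Let $\eta>0$ be a universal constant, to be fixed at the end. We find $G$ such that the following estimates hold for all intervals $J\subset[0,N)$ and $P\subset[0,N+n-1)$, and all $H$ of norm one supported in $P$:
\begin{align}
\sum_{t\in J}\|TH(t)\|_1&\le3R(|J|+|P|),\label{upperT}\\
\sum_{t\in J}\phi(TH(t))&\ge\gamma R|J|-4\eta R(|J|+|P|)\qquad\text{if }P-J\subset[0,n).\label{lowerT}
\end{align}
Extend $G$ by zero. For nonempty $J$ and $P$, put $m=|P-J|=|P|+|J|-1$ and
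\[
\Gamma_\omega=m^{-1/2}\sum_{s\in P-J}e^{-2\pi i\omega s/m}G(s),\qquad
h_\omega=m^{-1/2}\sum_{j\in P}e^{2\pi i\omega j/m}H(j).
\]
Then $h$ is a unit vector, and Fourier inversion gives $TH(t)=\sum_\omega e^{-2\pi i\omega t/m}\Gamma_\omega h_\omega$ for $t\in J$. In particular,
\begin{equation}\label{opbound}
\sum_{t\in J}\|TH(t)\|_1\le m\sqrt R\,\max_\omega\|\Gamma_\omega\| .
\end{equation}

Start with independent standard Gaussian matrices $G_0(0),\dots,G_0(n-1)$. If $P-J\subset[0,n)$, the associated $\Gamma_\omega$ are independent standard Gaussian matrices. Lemma \ref{gauss} then gives \eqref{lowerT} for $G_0$, with $\eta$ in place of $4\eta$.

Obtain $G$ from $G_0$ by setting to zero the entries whose modulus exceeds a threshold. Choose the threshold, depending only on $\eta$, so that the entries of $G_0-G$ have variance at most $\eta^2$. Apply (F3) and \eqref{opbound} to $G$ with $\sigma=1$, and to $G_0-G$ with $\sigma=\eta$. The first application gives \eqref{upperT}. The second shows that truncation changes the left side of \eqref{lowerT} by at most $3\eta Rm$. There are at most $CN^5$ triples $(J,P,\omega)$. By the assumption on $R$, all these estimates hold together with positive probability.

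\emph{Step 2: a partition adapted to $H$.} Let $H$ be arbitrary. We may assume that $\|H\|_{[N-1,n)}=1$. For $0\le t<N$, the vector $TH(t)$ depends on the restriction of $H$ to $[t,t+n)$. Put
\[
E_-(t)=\|H\|^2_{[t,N-1)},\qquad E_+(t)=\|H\|^2_{[N-1,t+n)} .
\]
The function $E_-$ is nonincreasing, while $E_+$ is nondecreasing and at least $1$.

Reflect the output index by $t\mapsto N-1-t$ and the input index by $j\mapsto N+n-2-j$. This preserves \eqref{upperT}, \eqref{lowerT} and the interval $[N-1,n)$, and it exchanges $E_-$ with $E_+-1$. Compare these two functions at $\lfloor(N-1)/2\rfloor$, and reflect if necessary. We may then assume that there is an interval $J=[t_0,N)$ with
\[
|J|\ge N/2\qquad\text{and}\qquad E_-(t_0)\le E_+(t_0).
\]

Let $0<\eps<1$. On $J$, the function $\Phi(t)=\log E_+(t)-E_-(t)/E_+(t_0)$ is a sum of two nondecreasing functions. For $i\in\ZZ$, set
\[
J_i=\{t\in J:i\eps\le\Phi(t)<(i+1)\eps\},\qquad \sigma_i=e^{i\eps/2}.
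\]
The $J_i$ are intervals, and $\sigma_i^2\le E_+\le e^2\sigma_i^2$ on $J_i$.

Assign each $j\in[t_0,N+n-1)$ to the first $t\in J$ with $j<t+n$, and let $P_i$ be the set of indices assigned to points of $J_i$. The $P_i$ are consecutive disjoint intervals, possibly empty. If $J_i\ne\emptyset$, then $\|H\|_{P_i}^2\le E_-(t_0)+E_+(\max J_i)$. Therefore
\begin{equation}\label{pieces}
\sum_i|P_i|\le3N,\qquad \|H\|_{P_i}\le C\sigma_i .
\end{equation}

\emph{Step 3: the estimate on each part.} Choose $M=M(\eps)$ with $\sum_{j>M}e^{-j\eps/2}\le\sqrt\eps$. Consider a nonempty $J_i=[t_i,t_i']$. On this interval, $TH$ depends only on the restrictions of $H$ to
\[
[t_i,t_i'),\qquad[t_i',t_i+n),\qquad[t_i+n,t_i'+n).
\]
The first and third of these intervals are shorter than $J_i$. The squared norms of $H$ on them are
\[
E_-(t_i)-E_-(t_i')\le\eps E_+(t_0)
\qquad\text{and}\qquad
E_+(t_i')-E_+(t_i)\le(e^\eps-1)E_+(t_i),
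\]
and both are at most $C\eps\sigma_i^2$.

The middle interval contains $[N-1,t_i+n)$ and is covered by $P_i,P_{i-1},\dots$. Let $Q_i$ be its intersection with $P_{i-M}\cup\dots\cup P_i$. Then $Q_i$ is an interval with $Q_i-J_i\subset[0,n)$. For small $\eps$, \eqref{pieces} gives
\[
\mu_i:=\|H\|_{Q_i}\ge\sqrt{E_+(t_i)}-C\sqrt\eps\,\sigma_i\ge\tfrac12\max(1,\sigma_i).
\]
Apply \eqref{upperT} to the two outer intervals, and to the part of the middle interval in each $P_{i-j}$ with $j>M$. We obtain
\[
\frac1{\mu_i}\sum_{t\in J_i}\|T(H-H1_{Q_i})(t)\|_1
\le CR\Big(\sqrt\eps\,|J_i|+\sum_{j>M}e^{-j\eps/2}\big(|J_i|+|P_{i-j}|\big)\Big).
\]
The sum of the right side over $i$ is at most $C\sqrt\eps RN$.

Next apply \eqref{lowerT} to $H1_{Q_i}/\mu_i$. Since $1/\mu_i\le2$ and $\sum_i|Q_i|\le3(M+1)N$, we get
\[
\sum_{t\in J}\phi(2TH(t))\ge\sum_i\sum_{t\in J_i}\phi\big(TH(t)/\mu_i\big)
\ge\gamma R|J|-C\big(\eta(M+1)+\sqrt\eps\big)RN .
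\]
The constant $C$ does not depend on $\eps$ or $\eta$. Fix first $\eps$ and then $\eta$ so that the right side is at least $0.6R|J|$. The pairs with $|TH(t)_k|<1/20$ contribute at most $0.1R|J|$ to the left side, and every other pair contributes at most $1$. There are therefore at least $R|J|/2\ge RN/4$ other pairs.
\end{proof}

\subsection{Polarization and Gluing}

The masks will correspond to the edges of a graph, which must be invariant under shifts. We build it from a set with small Fourier coefficients, as in \cite{AR}, using the zig-zag idea of \cite{RVW}.

\begin{lem}\label{graph}
There is a universal integer $D$ with the following property. Let $N\ge1$, and let $R\ge C(1+\log N)$ be a perfect square. Put $V=\ZZ_N\times[R]$ and $b=\lfloor|V|/24\rfloor$. There is a list of $DR$ triples $(k,k',\tau)\in[R]^2\times\ZZ_N$ such that the directed multigraph on $V$ with edges
\[
(t,k)\to(t+\tau,k'),\qquad t\in\ZZ_N,
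\]
has at least $|V|/4800$ edges from $S_1$ to $S_2$ whenever $|S_1|,|S_2|\ge b$.
\end{lem}

\begin{proof}
For every square $R$ there is an $8$-regular multigraph on $R$ vertices whose nontrivial eigenvalues have modulus at most $5\sqrt2$ \cite[Theorem 8.2]{HLW}. A fixed power of it has normalized adjacency matrix $P$ with $\|P-\Pi\|\le1/300$, where $\Pi$ is the projection onto the constants. By Hoeffding's inequality and a union bound, there are $\tau_1,\dots,\tau_R\in\ZZ_N$ with
\[
\Big|\frac1R\sum_je^{2\pi i\omega\tau_j/N}\Big|\le\frac1{300}\qquad\text{for all }\omega\in\ZZ_N\setminus\{0\}.
\]
List the triple $(k,k',\tau_j)$ once for each walk $k\to j\to k'$ in the multigraph of $P$.

On functions of the form $e^{2\pi i\omega t/N}v(k)$, the normalized adjacency operator of the new graph acts as $P\Theta_\omega P$, where $\Theta_\omega=\operatorname{diag}(e^{2\pi i\omega\tau_j/N})$. We have $\|P\Theta_\omega P-\Pi\Theta_\omega\Pi\|\le2/300$. Hence this operator is within $1/100$ of the projection onto the constants on $V$. Since $b\ge|V|/48$, the number of edges from one set of size $b$ to another is at least $b(b/|V|-1/100)\ge|V|/4800$.
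\end{proof}

\begin{lem}\label{polar}
In the graph of Lemma \ref{graph}, let $\xi,\xi'\in\CC^V$. Let $S$ consist of $5b$ vertices at which $|\xi|$ is largest, and assume that $\mu:=\min_S|\xi|>0$. For an edge $e=(u,v)$, put $\Delta_e=D_2((\xi_u,\xi_v),(\xi'_u,\xi'_v))$, and define $\mathcal E\ge0$ by
\[
\mathcal E^2=\frac{4800}{|V|}\sum_{e\text{ starting in }S}\Delta_e^2 .
\]
Then there is a unimodular $\zeta$ such that fewer than $|V|/4$ vertices satisfy $|\xi'_v-\zeta\xi_v|>6\mathcal E$.
\end{lem}

\begin{proof}
Call an edge \emph{good} if it starts in $S$ and $\Delta_e\le\mathcal E$. By Lemma \ref{graph} and the definition of $\mathcal E$, there is a good edge from $S_1$ to $S_2$ whenever $S_1\subset S$ and $|S_1|,|S_2|\ge b$. For each good edge, choose a unimodular $\zeta_e$ with $|\xi'_v-\zeta_e\xi_v|\le\mathcal E$ at both endpoints $v$.

For $v\in S$, let $z_v=\xi'_v/\xi_v$. If $v\in S$ is an endpoint of a good edge $e$, then $|z_v-\zeta_e|\le\mathcal E/\mu$. Order $S$ by $\operatorname{Re}z_v$, and remove the first $b$ and the last $b$ vertices. A good edge joins the two removed sets, so the remaining real parts lie in an interval of length $2\mathcal E/\mu$. Repeat this with the imaginary parts. We are left with a set $S_0$ of $b$ vertices on which the values $z_v$ differ by at most $3\mathcal E/\mu$.

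Let $\zeta=\zeta_{e_0}$ for one good edge $e_0$ starting in $S_0$. Every good edge $e$ starting in $S_0$ then has $|\zeta_e-\zeta|\le5\mathcal E/\mu$. If such an edge ends at $v\notin S$, then $|\xi_v|\le\mu$, and so $|\xi'_v-\zeta\xi_v|\le6\mathcal E$. Fewer than $b$ vertices receive no good edge from $S_0$. Together with $S$, this leaves fewer than $6b\le|V|/4$ exceptions.
\end{proof}

The last lemma joins local estimates by a discrete Poincar\'e inequality, in the spirit of \cite{CDDL}. To get the right dependence on $a$, it compares intervals that are up to half their length apart.

\begin{lem}\label{glue}
Let $I_0\subset\ZZ_d$ be an interval of length $h$, where $a<h\le\delta$, and let $I_\ell=I_0+\ell a$. For $\x,\y\in\Cpq$, put $r_\ell=D_2(\x|_{I_\ell},\y|_{I_\ell})$. Then
\[
D_2(\x,\y)^2\le C\,\frac{q^2}{p^2}\,\frac{d^2a}{h^2(h-a)}\sum_{\ell\in\ZZ_L}r_\ell^2 .
\]
\end{lem}

\begin{proof}
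Choose unimodular $\zeta_\ell$ with $\|\y-\zeta_\ell\x\|_{I_\ell}=r_\ell$. Let $j_0=\max(1,\lfloor h/(2a)\rfloor)$, so that $j_0\ge h/(4a)$. For $1\le j\le j_0$, the intervals $I_\ell$ and $I_{\ell+j}$ share at least $(h-a)/2$ points. Hence
\[
p\sqrt{(h-a)/2}\;|\zeta_{\ell+j}-\zeta_\ell|\le r_\ell+r_{\ell+j}.
\]
Every $j\in\ZZ_L$ is a sum of at most $2L/j_0\le8d/h$ such steps. By the triangle inequality in $\ell^2(\ZZ_L)$,
\[
\sum_\ell|\zeta_{\ell+j}-\zeta_\ell|^2\le\frac{Cd^2}{p^2h^2(h-a)}\sum_\ell r_\ell^2\qquad\text{for all }j\in\ZZ_L.
\]
Averaging over $j$ shows that the same bound holds for $\sum_\ell|\zeta_\ell-\zeta|^2$, where $\zeta$ is one of the $\zeta_\ell$. Each index belongs to at least $\lfloor h/a\rfloor\ge h/(2a)$ of the intervals. Thus
\[
\frac h{2a}\|\y-\zeta\x\|_2^2\le\sum_\ell\|\y-\zeta\x\|_{I_\ell}^2
\le2\sum_\ell r_\ell^2+2q^2h\sum_\ell|\zeta_\ell-\zeta|^2,
\]
and the lemma follows.
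\end{proof}

\subsection{The Optimal Masks and Their Number}

\begin{proof}[Proof of Theorem \ref{thmU}]
\emph{Step 1: the masks.} If $\delta<4a$, take $N=1$ and $w=\delta$. Otherwise take $N=\lfloor(\delta/a+2)/3\rfloor\ge2$ and $w=a$. With $h=(N-1)a+w$, in both cases
\begin{equation}\label{sizes}
w\le4a,\qquad(3N-3)a+w\le\delta,\qquad h\ge\delta/6,\qquad h-a\ge(\delta-a)/12 .
\end{equation}
Let $R$ be the largest square not exceeding $K/(8D)$. Then $R\ge cK$, and the hypothesis on $K$ allows us to apply Lemmas \ref{smallball} and \ref{graph}. For $\x\in\CC^d$ and $j\in\ZZ$, write
\[
H_\x(j)=(\x(ja+1),\dots,\x(ja+w))^T .
\]

Take a listed triple $(k,k',\tau)$ and an integer $\sigma\equiv\tau\pmod N$ with $|\sigma|<N$. There are at most two such $\sigma$. With $t=\max(0,-\sigma)$, consider the four linear functionals of $\x$
\[
z_1=TH_\x(t)_k,\qquad z_2=TH_\x(t+\sigma)_{k'},\qquad z_1+z_2,\qquad z_1+iz_2 .
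\]
By \eqref{sizes}, they involve only $\x(1),\dots,\x(\delta)$. Their coefficients are bounded by a universal constant $C_0$. The conjugated coefficient vectors, divided by $C_0$, are our masks. There are at most $8DR\le K$ of them, and we take any remaining masks to be zero. The construction does not involve $d$, $p$ or $q$.

\emph{Step 2: stability on short intervals.} For $z\in\CC^2$, let
\[
\alpha(z)=(|z_1|,\ |z_2|,\ |z_1+z_2|,\ |z_1+iz_2|),
\]
and let $\beta(z)$ be the entrywise square of $\alpha(z)$. The matrix $zz^*$ is a linear function of $\beta(z)$. By \eqref{metrics},
\begin{equation}\label{two}
\begin{split}
\max(\|z\|_2,\|z'\|_2)\,D_2(z,z')&\le C\|\beta(z)-\beta(z')\|_2\\
&\le C\max(\|z\|_2,\|z'\|_2)\,\|\alpha(z)-\alpha(z')\|_2 .
\end{split}
\end{equation}

Let $\x,\y\in\Cpq$ and $\ell\in\ZZ_L$. Put $I_\ell=(\ell+N-1)a+[h]$, so that $\|H_\x(\ell+\cdot)\|_{[N-1,2N-1)}=\|\x\|_{I_\ell}$. Identify $\ZZ_N$ with $[0,N)$, and apply Lemma \ref{polar} to
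\[
\xi_{(t,k)}=TH_\x(\ell+t)_k,\qquad \xi'_{(t,k)}=TH_\y(\ell+t)_k .
\]
Since $5b\le RN/4$, Lemma \ref{smallball} gives
\begin{equation}\label{mu}
\mu\ge\|\x\|_{I_\ell}/20\ge cp\sqrt\delta .
\end{equation}
Let $\zeta$ be the phase given by Lemma \ref{polar}. By Lemma \ref{smallball}, applied to $H_{\y-\zeta\x}(\ell+\cdot)$, at least $|V|/4$ vertices satisfy $|\xi'_v-\zeta\xi_v|\ge\|\y-\zeta\x\|_{I_\ell}/20$. One of them also satisfies $|\xi'_v-\zeta\xi_v|\le6\mathcal E$. In the notation of Lemma \ref{glue}, it follows that
\begin{equation}\label{local}
r_\ell^2\le(120\,\mathcal E)^2=\frac C{RN}\sum_{e\text{ starting in }S}\Delta_e^2 .
\end{equation}

Consider an edge $e$ from $u=(t,k)$ to $v=(t',k')$. The entries of $\alpha(\xi_u,\xi_v)/C_0$ are four entries of $Z(\x)$. They come from the masks attached to the triple of $e$ and to $\sigma=t'-t$, at position $\ell+\min(t,t')$. A given measurement arises from at most $N$ pairs $(\ell,e)$, because the measurement and $t$ determine the pair.

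Now sum \eqref{local} over $\ell$ and apply \eqref{two}. For the intensities, use also \eqref{mu} and the fact that $|\xi_u|\ge\mu$ on $S$. We obtain
\[
K\sum_\ell r_\ell^2\le C\|Z(\x)-Z(\y)\|_2^2,\qquad
p^2\delta\,K\sum_\ell r_\ell^2\le C\|Y(\x)-Y(\y)\|_2^2 .
\]
Combine these with Lemma \ref{glue}, \eqref{sizes}, and the bound $d_1\le2q\sqrt d\,D_2$ from \eqref{metrics}. For all $\x,\y\in\Cpq$, this gives
\begin{equation}\label{global}
D_2(\x,\y)\le C\Lambda_Z\|Z(\x)-Z(\y)\|_2,\qquad
d_1(\x,\y)\le C\Lambda_Y\|Y(\x)-Y(\y)\|_2 .
\end{equation}

\emph{Step 3: extension.} We extend the inverses by the method of Balan and Zou \cite{BZ}. Give the Hermitian matrices the Frobenius norm, and let $\mathcal R$ be the set of positive semidefinite matrices of rank at most one. The maps $\x\mapsto\x\x^*$ and $\x\mapsto\x\x^*/\|\x\|_2$, with $0\mapsto0$, are bijections from $\CC^d/\!\sim$ onto $\mathcal R$. They distort $d_1$ and $D_2$, respectively, by a factor of at most $\sqrt2$. By \eqref{global} and Kirszbraun's theorem, the corresponding inverses of $Y$ and $Z$ extend to maps from $\RR^{K\times L}$ to the Hermitian matrices, with Lipschitz constants $C\Lambda_Y$ and $C\Lambda_Z$.

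It remains to compose with a Lipschitz retraction onto $\mathcal R$. Let $\pi(M)=(M-\lambda_2(M)I)_+$, where $\lambda_2$ is the second largest eigenvalue and the subscript denotes the positive part. This map takes values in $\mathcal R$ and fixes $\mathcal R$. Taking the positive part is $1$-Lipschitz, so for $\lambda_2(M)\ge\lambda_2(M')$ we have
\begin{align*}
\|\pi(M)-\pi(M')\|_F&\le\|M-M'\|_F+\|(M'-\lambda_2(M)I)_+-\pi(M')\|_F\\
&\le\|M-M'\|_F+\lambda_2(M)-\lambda_2(M')\le2\|M-M'\|_F .
\end{align*}
This produces the required maps $A$ and $B$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmK}]
If a reconstruction map exists, then $Z$ is continuous and injective on the torus of vectors with $\x(1)=q$ and $|\x(n)|=q$ for all $n$. This torus has dimension $d-1$. Invariance of domain gives $KL\ge d-1$, and hence $K\ge a$.

If $d^{1/K}<12$, then \eqref{few} follows from Theorems \ref{thmZ} and \ref{thmY}. Assume that $d^{1/K}\ge12$. The signals $\x_\omega(n)=qe^{2\pi i\omega n/d}$, $\omega\in\ZZ_d$, are orthogonal. Any two of them are at distance $q\sqrt{2d}$ in $D_2$ and $2q^2d$ in $d_1$. Their measurements do not depend on $\ell$, so we may write $Z_{k,\ell}(\x_\omega)=qv_\omega(k)$. By Parseval, the average of $\|v_\omega\|_2^2$ is at most $K\delta$. Thus at least $d/2$ frequencies satisfy $\|v_\omega\|_2^2\le2K\delta$, and we keep only these.

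Let $\eps$ be the smallest Euclidean distance between two of the vectors $v_\omega$. Comparing volumes of balls in $\RR^K$ gives $d/2\le(1+2\sqrt{2K\delta}/\eps)^K$. Hence $\eps\le C\sqrt{K\delta}\,d^{-1/K}$. Since $C_B\ge\sqrt{2d}/(\eps\sqrt L)$, the first bound in \eqref{few} follows.

Now let $\eps$ be the smallest Euclidean distance between two of the entrywise squares $v_\omega^2$. The open cubes of side $\eps/\sqrt K$ centered at these points are disjoint. They lie in the $\ell^1$ ball of radius $r=2K\delta+\eps\sqrt K/2$, whose volume is at most $(2er/K)^K$. Thus
\[
(d/2)^{1/K}\,\eps/\sqrt K\le4e\delta+e\,\eps/\sqrt K,
\]
and so $\eps\le C\sqrt K\,\delta\,d^{-1/K}$. Since $C_A\ge2d/(\eps\sqrt L)$, the second bound follows.

For the last assertion, the inequality $K\ge a$ suffices when $a\ge\delta/2$. When $a<\delta/2$, comparing \eqref{few} with $\Lambda_Z$ or $\Lambda_Y$ gives $d^{1/K}\le CC_1$. Hence $K\ge\log\delta/\log(2+CC_1)$, which together with $K\ge a$ proves the claim.
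\end{proof}

\section{Examples: Lower Bounds for Specific Measurement Masks}

The test signals of Section 2 also improve the estimates for the two families treated in \cite[Section 3]{IMP}. In this section we assume \eqref{standing} and $d\ge5\delta$.

\subsection{Windowed Fourier Measurement Masks}

For a parameter $b>4$, the masks of \cite{IVW} are
\begin{equation}\label{fourier}
\m_k(n)=\frac{e^{-n/b}}{(2\delta-1)^{1/4}}\,e^{2\pi i(k-1)(n-1)/(2\delta-1)},
\qquad n\in[\delta],\quad k\in[2\delta-1].
\end{equation}

\begin{corollary}\label{corF}
Let $b_*=\min(b,\delta)$. For the masks \eqref{fourier}, all reconstruction maps satisfy
\[
C_B\ge c\,\frac{qd\sqrt a}{p\,\delta^{1/4}b_*^{3/2}},\qquad
C_A\ge c\,\frac{q^2d^{3/2}\sqrt a}{p^2b_*^2}.
\]
\end{corollary}

\begin{remark}
These bounds exceed those of \cite[Corollaries 1 and 2]{IMP} by factors of order at least $\sqrt d$ and $(q/p)\sqrt{d\delta}$.
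\end{remark}

\begin{proof}[Proof of Corollary \ref{corF}]
Apply Lemma \ref{profile} with step $1$ in place of $a$. Then $u$ changes by at most $40\pi/d$ between adjacent indices, and it is constant on every interval of length $\delta$ that meets $\{\rho=q\}$. Use $\theta_\ell=u(\ell a+1)$ in \eqref{UV}. For each $k$ and $\ell$, either $V_{k,\ell}=0$, or
\[
\EE|U_{k,\ell}|^2=p^2\|\m_k\|_2^2\le\frac{Cp^2b_*}{\sqrt\delta},\qquad
\EE|V_{k,\ell}|^2\le\frac{Cp^2}{d^2}\sum_{n=1}^\delta n^2|\m_k(n)|^2\le\frac{Cp^2b_*^3}{d^2\sqrt\delta}.
\]
There are at most $2\delta d/a$ measurements. The first inequality in \eqref{Vbound}, and \eqref{Ybound}, give
\[
\EE\|Z(\x)-Z(\y)\|_2^2\le\frac{Cp^2\sqrt\delta\,b_*^3}{ad},\qquad
\EE\|Y(\x)-Y(\y)\|_2^2\le\frac{Cp^4b_*^4}{ad}.
\]
Both claims now follow from \eqref{far}.
\end{proof}

\subsection{Two-Shot Measurement Masks}

With $\mathbf e_j$ the standard basis vectors, the masks of \cite{IPSV} are
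\begin{equation}\label{twoshot}
\m_1=\mathbf e_1,\qquad\m_{2j}=\mathbf e_1+\mathbf e_{j+1},\qquad\m_{2j+1}=\mathbf e_1+i\mathbf e_{j+1},\qquad j\in[\delta-1].
\end{equation}

\begin{corollary}\label{corT}
For the masks \eqref{twoshot}, all reconstruction maps satisfy
\[
C_B\ge c\,\frac{qd\sqrt a}{p\,\delta\sqrt{\delta-a}},\qquad
C_A\ge c\,\frac{q^2d^{3/2}\sqrt a}{p^2\delta\sqrt{\delta-a}}.
\]
\end{corollary}

\begin{remark}
The gains over \cite[Corollaries 3 and 4]{IMP} are $\sqrt{d/(\delta-a)}$ and $(q/p)\sqrt{d/(\delta-a)}$.
\end{remark}

\begin{proof}[Proof of Corollary \ref{corT}]
Use the pair from Section 2, with any signs. By parts (ii) and (iv) of Lemma \ref{profile}, $V_{k,\ell}$ vanishes unless $\rho=p$ on $W_\ell$ and $k\in\{2j,2j+1\}$ with $j\ge a$. At most $2(\delta-a)L$ measurements remain. For each of them, $|U_{k,\ell}|\le2p$ and $|V_{k,\ell}|\le Cp\delta/d$. Hence
\[
\|Z(\x)-Z(\y)\|_2\le Cp\,\frac\delta d\sqrt{(\delta-a)L},\qquad
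\|Y(\x)-Y(\y)\|_2\le Cp^2\,\frac\delta d\sqrt{(\delta-a)L},
\]
and \eqref{far} completes the proof.
\end{proof}

\section{Discussion and Future Work}

For $K\ge C(a+\log\delta)$, Theorems \ref{thmZ}--\ref{thmU} give the order of the best Lipschitz constant for magnitudes throughout the range \eqref{standing}, and for intensities when $d\ge5\delta$. In the range $4\delta\le d<5\delta$, our two bounds for intensities differ by a factor of $q/p$.

Theorem \ref{thmK} shows that fewer masks cannot be optimal for all $d$, $p$ and $q$ at once. It leaves open whether fewer masks can attain $\Lambda_Z$ when $d/\delta$ or $q/p$ is very large.

Finally, Theorem \ref{thmU} is an existence result. Its masks come from a random construction, its constants are large, and its reconstruction maps come from an extension theorem. It would be useful to have explicit masks and a fast algorithm that attain the same bounds at every overlap.

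\end{document}
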